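# Logarithmic Regret for Contextual Pricing of Many Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pricing a changing range of substitutable products is a basic task of online retail. The seller observes only which product is bought, if any. When the buyers' choices are not very noisy, almost everyone buys at the optimal prices, so the event that reveals the level of their valuations is rare. We study this problem under multinomial logit demand, with adversarial features in dimension $d$ and known price sensitivities. We give an algorithm with regret $O(\Lambda d\log T)$, where $\Lambda$ is the ratio of the largest sensitivity to the smallest. Once the unit of money is fixed, the constant depends neither on the number of products nor on the noise level. The best bounds we know of for several products are of order $\sqrt T$. A lower bound shows that the dependence on $\Lambda$, $d$ and $T$ is optimal. With a common sensitivity, the upper bound extends to a large family of demand models that contains the nested logit. Finally, we show that single-product theory does not carry over by itself: two products are enough to force polynomial regret, either for sellers who treat the range as one good, or under independent log-concave noise.

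## 1 Introduction

This work concerns a seller who prices several substitutable products for a sequence of buyers. Hotel rooms, flights and second-hand goods are typical examples. The products change from one buyer to the next, so their values must be learned through their features. They also compete, since lowering one price draws buyers away from the other products.

For a single product, it is known that logarithmic regret is achievable when the shape of the demand curve is given and only its position must be learned. We ask whether the same holds for many products, and how the answer depends on their number and on the noise in the buyers' choices.

### 1.1 Model

An unknown parameter $\theta^*$ lies in a known convex body $\Theta\subset\mathbb R^d$. In each round $t=1,\dots,T$, the seller is shown $K_t$ products. Product $i$ comes with a noise scale $\sigma_{t,i}>0$ and an affine function
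$$u_{t,i}(\theta)=a_{t,i}+\langle x_{t,i},\theta\rangle .$$
Its value is $u_{t,i}(\theta^*)$ and its price sensitivity is $1/\sigma_{t,i}$. An adversary chooses the products, possibly as a function of the past.

The seller posts prices $p_t\in[0,\infty)^{K_t}$ and observes the buyer's choice $I_t$, where $I_t=0$ means a refusal. Under the multinomial logit model,
$$\mathbb P(I_t=i)=\frac{w_i}{1+\sum_j w_j},\qquad w_i=\exp\Big(\frac{u_{t,i}(\theta^*)-p_{t,i}}{\sigma_{t,i}}\Big),\qquad i\ge1 .$$

### 1.2 Related Works

For one product with known log-concave noise, Javanmard and Nazerzadeh (2019) obtain logarithmic regret with i.i.d. features. Xu and Wang (2021) obtain $O(d\log T)$ with adversarial features. Their constant depends on the noise and diverges as the noise vanishes. Without noise, Liu et al. (2021) obtain $O(d\log\log T+d\log d)$.

For several products under logit demand, Javanmard et al. (2020) obtain regret of order $\sqrt T$. Perivier and Goyal (2022) treat adversarial features, with a bound that involves a curvature constant of the likelihood. Erginbas et al. (2025) obtain $\tilde O(d\sqrt{KT})$ for assortments of size $K$, and Zhang et al. (2026) remove the factor $\sqrt K$. These works also learn the sensitivities, which makes the order $\sqrt T$ unavoidable. They are nevertheless the best guarantees we know of for our setting, where the sensitivities are given.

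Our starting point is an observation of Achddou, Cappé and Garivier (2021) on second-price auctions. Their bidder observes her value only when she wins, and her regret bound is divided by the probability of winning. They show that the variance of the observation can cancel this small probability. Bernstein's inequality achieves the cancellation in the leading term only, while a Kullback–Leibler index gives a bound that is uniform over all values. We use the same cancellation, with refusals as the rare informative events.

Several of our tools are classical.

- Continuous exponential weights go back to Cover (1991) and Hazan et al. (2007). Their use with linearized surrogate losses appears in van Erven and Koolen (2016).
- Paes Leme et al. (2022) update log-concave densities around their centroid for contextual search.
- Gollapudi et al. (2021) use the features of a chosen item as a cutting direction.
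- The damping of large scores is in the spirit of Catoni (2012).
- The form of the optimal prices is known (Gallego and Wang, 2014; Zhang et al., 2018).

### 1.3 Main Contributions

In Section 3 we propose an algorithm, SoftCut, with regret $O(\Lambda d\log T)$ under logit demand (Theorem 1). Theorem 3 gives a matching lower bound. The number of products and the noise level thus play no role in the minimax rate, while unequal sensitivities cost a factor $\Lambda$. Theorem 2 extends the upper bound beyond the logit model.

Section 4 shows that the problem differs from single-product pricing. A seller who treats the whole range as one good suffers regret $\Omega(T^{1/4})$ (Theorem 4). Known log-concave noise, which suffices for one product, can force regret $\Omega(\sqrt T)$ for two (Theorem 5).

## 2 Model and Assumptions

Let $r_t(p,u)$ be the expected revenue of the prices $p$ when the values are $u$, and let $r_t^*(u)=\sup_p r_t(p,u)$. The regret is
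$$R_T=\mathbb E\sum_{t=1}^T\mathrm{reg}_t,\qquad \mathrm{reg}_t=r_t^*(u_t(\theta^*))-r_t(p_t,u_t(\theta^*)).$$
We assume $T\ge d$, and we drop the index $t$ when a single round is considered.

In the logit model, $r^*(u)$ is the unique solution of
$$r^*=\sum_i\sigma_i\exp\Big(\frac{u_i-r^*}{\sigma_i}-1\Big),\tag{1}$$
and the optimal prices are $r^*(u)+\sigma_i$ (Lemma 9). We write $\Lambda$ for an upper bound on all the ratios $\sigma_{t,i}/\sigma_{t,j}$. The algorithm does not need to know it.

**Assumption 1 (Unit of money).** For all $t$, $i$ and $\theta,\theta'\in\Theta$, we have $|u_{t,i}(\theta)-u_{t,i}(\theta')|\le1$, and the optimal prices under $\theta$ are at most $1$.

This is a normalization. If both bounds equal $B$, our upper bounds are multiplied by $B$. For $K$ products with values in $[0,1]$ and scales at most $\sigma$, equation (1) shows that $B=1+\sigma(2+\log K)$ suffices.

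We also consider the following family of models, which the seller knows and which may vary between rounds.

**Assumption 2 (Two-stage demand).** Given the net values $v=u(\theta^*)-p$, the buyer makes a purchase with probability $S(-G(v))$, and then picks product $i$ with probability $\pi_i(v)$. Here $S(z)=\mathbb P(Z\ge z)$ for a real random variable $Z$. Both $S$ and $1-S$ are log-concave, and
$$\sum_i\pi_i(v)\,e^{v_i'-v_i}\le e^{G(v')-G(v)}\qquad\text{for all }v,v'.\tag{2}$$

Under Assumption 2, a common price for all products is optimal (Lemma 10), and Assumption 1 refers to that price. Here are two examples.

*Generalized extreme value models* (McFadden, 1978). For $\sigma\le1$, take $S(z)=1/(1+e^{z/\sigma})$ and
$$G(v)=\sigma\log A(y),\qquad \pi_i(v)=\frac{y_i\,\partial_iA(y)}{A(y)},\qquad y_i=e^{v_i/\sigma},$$
where $A$ is convex, nondecreasing and homogeneous of degree one. Since $\langle\nabla A(y),y'\rangle\le A(y')$, inequality (2) holds with all exponents divided by $\sigma$. Jensen's inequality then gives (2) itself. The nested logit is the case $A(y)=\sum_N(\sum_{i\in N}y_i^{1/\tau_N})^{\tau_N}$ with $\tau_N\in(0,1]$.

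*A common shock.* The buyer values product $i$ at $u_i+Z$ and takes the largest nonnegative surplus. Then $G(v)=\max_iv_i$, and $\pi(v)$ is supported on the maximizers. The shock $Z$ may have any log-concave density, or be zero.

## 3 Soft-cut Algorithms

### 3.1 Specification of the Algorithms

Set
$$\lambda=\frac1{18},\qquad \varepsilon=\frac dT,\qquad \psi(x)=\frac{x}{1+3\max(x,0)} .$$
The function $\psi$ is concave, increasing and $1$-Lipschitz, and it is bounded above by $1/3$.

SoftCut maintains a distribution $\mu_t$ on $\Theta$, starting from the uniform one. Let $\theta_t$ be its mean. In round $t$, the algorithm computes prices, a convex function $\Gamma$ with $\Gamma(\theta_t)=0$, and a weight $k$, as follows.

**Logit demand.** Let $\bar\sigma=\max_i\sigma_i$, $\hat u_i=u_i(\theta_t)-\varepsilon\sigma_i/\bar\sigma$ and $\hat r=r^*(\hat u)$. Post $p_i=\hat r+\sigma_i$. The numbers $\alpha_i=\sigma_ie^{(\hat u_i-p_i)/\sigma_i}/\hat r$ sum to one by (1). Set
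$$\Gamma(\theta)=\bar\sigma\log\sum_i\alpha_i e^{\langle x_i,\theta-\theta_t\rangle/\sigma_i},\qquad k=\frac{\hat r}{\bar\sigma}.$$

**Two-stage demand.** Let $m=G(u(\theta_t))-\varepsilon$. Post for all products the price $p\ge0$ that maximizes $pS(p-m)$, and let $q=S(p-m)$. Set
$$\Gamma(\theta)=G(u(\theta))-G(u(\theta_t)),\qquad k=\frac q{1-q}\in(0,\infty].$$
If the maximum is zero, take $p=0$ and $k=0$ instead.

**Update.** In both cases, let $\kappa=\min\{\lambda k,\,1/(3\varepsilon)\}$. After observing $I_t$, define the score
$$h_t(\theta)=\begin{cases}\lambda\langle x_{I_t},\theta-\theta_t\rangle&\text{if }I_t\ne0,\\ -\kappa\,\Gamma(\theta)&\text{if }I_t=0,\end{cases}$$
and set $\mu_{t+1}(d\theta)\propto e^{\psi(h_t(\theta))}\mu_t(d\theta)$.

A sale tilts $\mu_t$ gently towards higher values of the product sold. A refusal acts as a smoothed cut through the centroid. Each $\psi\circ h_t$ is concave, so every $\mu_t$ is log-concave.

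### 3.2 Upper Bounds on the Regret

**Theorem 1.** *Under logit demand and Assumption 1, the regret of SoftCut satisfies*
$$R_T\le36\,\Lambda d\Big(1+\log\frac{\Lambda T^2}{d^2}\Big).$$

**Theorem 2.** *Under Assumptions 1 and 2, the regret of SoftCut satisfies*
$$R_T\le36\,d\Big(1+2\log\frac Td\Big).$$

The proofs are in Appendices B and C. Since $R_T\le T$ always holds, Theorem 1 gives $R_T=O(\Lambda d\log(eT/d))$ for every $\Lambda$. Neither theorem requires diverse features or a lower bound on the choice probabilities.

The mean of $\mu_t$ need not be exact. An error of $1/(\Lambda T^2)$ in each $\langle x_{t,i},\theta_t\rangle$ adds at most $12\Lambda$ to the bounds (see the remark after Lemma 7). Polynomially many samples from $\mu_t$ give this accuracy, so polynomial-time samplers for log-concave densities can be used (Lovász and Vempala, 2007).

**Idea of the proof.** Suppose that all scales equal a small $\sigma$ and that prices are of order one. A refusal then has probability of order $\sigma$, and its score carries a weight $k$ of order $1/\sigma$. If all values are off by a small amount $D$, three quantities are of order $D^2/\sigma$: the regret, the mean of $h_t(\theta^*)$, and its second moment. The rarity of refusals cancels, as the rarity of wins does in Achddou et al. (2021).

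For $|D|\gg\sigma$ the range of the score takes over, like the range term in Bernstein's inequality. The function $\psi$ removes this term. It costs nothing in normalization, because $\int e^{\psi(h_t)}d\mu_t\le1$ however steep $h_t$ is (Lemma 6).

One difficulty remains, which is specific to several products. The probability of a sale increases with a *convex* function of $\theta$, and rewarding that function would destroy log-concavity. We reward the value of the product sold instead, which is linear in $\theta$. Buyers tend to choose the products that the seller underestimates, and Lemma 8 shows that this pays for the extra randomness.

### 3.3 Lower Bound on the Regret

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\Lambda\ge1$, $0<\sigma\le1/4$, $T\ge d$ and $\Theta=[0,1]^d$. There is a fixed sequence of pairs of products, with scales $\sigma/\Lambda$ and $\sigma$ and satisfying Assumption 1, on which every strategy has*
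$$\sup_{\theta^*\in\Theta}R_T\ge c\,\Lambda d\log\Big(1+\frac{\sigma T}{\Lambda^2d}\Big).$$

This is proved in Appendix D. Together with Theorem 1, it shows that the minimax regret is of order
$$\Lambda\,d\log(T/d)$$
whenever $T/d\ge(\Lambda^2/\sigma)^2$. For a horizon $T\ge d/\sigma$, the choice $\Lambda=\sqrt{\sigma T/d}$ gives a lower bound of order $\sqrt{\sigma dT}$. Very unequal sensitivities therefore rule out logarithmic regret even when they are known.

**Idea of the proof.** We move each value in proportion to its scale. The choice between the two products then says nothing about $\theta^*$, and only refusals are informative. The optimal revenue moves on the scale of the noisier product. The price of the other product must follow it, and errors in that price are $\Lambda$ times more costly.

## 4 Limits of Single-product Methods

### 4.1 Aggregated Strategies

Under Assumption 2, the range of products behaves like one good of value $G(u(\theta^*))$. This suggests a simpler approach. Call a strategy *aggregated* if it posts a common price for all products and uses only whether a sale occurred. It may use the features in any way.

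**Theorem 4.** *Let $T\ge256$. There is an instance with $d=2$, two products and noiseless buyers, satisfying Assumptions 1 and 2, on which every aggregated strategy has $\sup_{\theta^*}R_T\ge T^{1/4}/4$.*

SoftCut also posts a common price on this instance, and its regret is $O(\log T)$. The improvement comes entirely from seeing which product was sold. The proof, in Appendix E, is related to the impossibility result of Liu et al. (2021) for pricing with general hypothesis classes.

### 4.2 Independent Log-concave Shocks

One may hope to replace the common shock in Theorem 2 by independent shocks. This is not possible in general.

**Theorem 5.** *There is a log-concave density on $\mathbb R$ and a constant $c>0$ with the following property. Let two products be valued at $4+\theta^*+Z_1$ and $4-\theta^*+Z_2$, where $|\theta^*|\le1/2$ and $Z_1,Z_2$ are drawn independently from this density in each round. Let the buyer take the largest nonnegative surplus. Then, for all large $T$, every strategy has $\sup_{\theta^*}R_T\ge c\sqrt T$, even if it knows the density and observes both valuations after each round.*

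The proof is in Appendix F. It uses the known fact that identically distributed products may call for different prices (see, e.g., Chen et al., 2014). The seller must then decide which product to make cheaper.

## 5 Conclusion

With known sensitivities, the minimax regret of multi-product logit pricing is of order $\Lambda d\log(T/d)$, whatever the number of products. The rate $d\log(T/d)$ is also achievable under any two-stage demand. Our upper bounds hold at all noise levels, but the lower bound matches only when $T/d$ is polynomially larger than $\Lambda^2/\sigma$. We do not determine the exact rate for shorter horizons, where buyers are nearly noiseless and smaller regret may be possible.

---

# Supplementary Material

**Outline.** Appendix A bounds the total damped score of $\theta^*$. Appendices B and C show that this score pays for the regret in each round. Appendices D, E and F prove the lower bounds.

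**Additional Notation.** Let $\mathcal F_t$ contain everything that precedes the buyer's choice in round $t$. The *gain* of round $t$ is
$$g_t=\mathbb E\big[\psi(h_t(\theta^*))\mid\mathcal F_t\big]+\lambda\varepsilon .$$
For two-stage demand we put $\Lambda=1$.

We use two standard facts (see Lovász and Vempala, 2007). First, linear images, convolutions and distribution functions of log-concave densities are log-concave. Second, a real random variable $X$ with a log-concave density satisfies Grünbaum's inequality $\mathbb P(X>\mathbb EX)\le1-1/e$.

## A General Lemmas

### A.1 Soft Cuts Do Not Increase the Mass

**Lemma 6.** *Let $\mu$ be a log-concave density on $\mathbb R^d$ with mean $\bar\theta$. Let $h:\mathbb R^d\to\mathbb R$ be concave with $h(\bar\theta)=0$. Then $\int e^{\psi(h)}d\mu\le1$.*

*Proof.* Since $\psi$ is increasing, we may replace $h$ by a supporting affine function at $\bar\theta$. If this function is zero, we are done. Otherwise $X=h(\theta)$ has a log-concave density and mean zero under $\mu$. Put
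$$\gamma=\mathbb P(X>0)\le\tfrac23,\qquad b=\mathbb EX_+=\mathbb EX_- .$$

For $x\ge0$, we have $e^{\psi(x)}\le1/(1-\psi(x))=1+x/(1+2x)$, and the right-hand side is concave. Jensen's inequality, conditionally on $X>0$, gives
$$\mathbb E\big[(e^{\psi(X)}-1)\mathbf 1\{X>0\}\big]\le\frac b{1+2b/\gamma}.$$

For $y\ge0$, let $Q(y)=\mathbb P(X<-y)$ and $Q_0(y)=(1-\gamma)e^{-(1-\gamma)y/b}$. These functions agree at $0$, and both have integral $b$. Since $\log(Q/Q_0)$ is concave, $Q-Q_0$ is first nonnegative and then nonpositive. As $e^{-y}$ is decreasing,
$$\mathbb E\big[(1-e^{\psi(X)})\mathbf 1\{X<0\}\big]=\int_0^\infty e^{-y}Q(y)\,dy\ge\int_0^\infty e^{-y}Q_0(y)\,dy=\frac b{1+b/(1-\gamma)}.$$

Finally $1/(1-\gamma)\le2/\gamma$, because $\gamma\le2/3$. The second expectation is therefore at least the first. ∎

### A.2 The Total Gain

**Lemma 7.** *SoftCut satisfies $\mathbb E\sum_{t=1}^Tg_t\le d\,\big(1+\log(\Lambda T^2/d^2)\big)$.*

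*Proof.* On $\Theta$ we have $|\Gamma|\le\Lambda$. This follows from Assumption 1, together with Lemma 10 in the two-stage case. Hence $|\psi(h_t)|\le|h_t|\le\Lambda/(3\varepsilon)$ on $\Theta$.

Let $L=\sum_t\psi\circ h_t$. By Lemma 6,
$$\int e^L\,d\mu_1=\prod_{t=1}^T\int e^{\psi(h_t)}d\mu_t\le1 .$$
Let $\eta=d^2/(\Lambda T^2)$. The set $(1-\eta)\theta^*+\eta\Theta$ has $\mu_1$-measure $\eta^d$. On this set, concavity gives
$$L\ge L(\theta^*)-2\eta T\frac{\Lambda}{3\varepsilon}=L(\theta^*)-\frac{2d}3 .$$
Therefore $L(\theta^*)\le d\log(1/\eta)+2d/3$ on every trajectory. Take expectations and add $\lambda\varepsilon T=d/18$. ∎

*Remark.* Suppose that $\theta_t\in\Theta$ is an approximate mean, with error at most $1/(\Lambda T^2)$ along each $x_{t,i}$. Then $|h_t|\le1/(3T)$ at the exact mean. Since $\psi$ is $1$-Lipschitz, each factor in the product above is at most $e^{1/(3T)}$, and the bound of Lemma 7 grows by at most $1/3$. Appendices B and C use only $\theta_t\in\Theta$.

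### A.3 Averaging over the Product Sold

The next lemma is a comparison of risk aversions in the sense of Pratt (1964).

**Lemma 8.** *Let $0<c\le1/6$ and let $\beta$ be a probability vector. If $\sum_i\beta_ie^{-z_i}\le e^{-\ell}$, then $\sum_i\beta_i\psi(cz_i)\ge\psi(c\ell)$.*

*Proof.* Let $f(y)=\psi(-c\log y)$ for $y>0$. At $y=e^{-z}$, we have $f'(y)=-ce^z/(1+3cz_+)^2$. The map $z\mapsto e^z/(1+3cz_+)^2$ is nondecreasing because $6c\le1$. So $f$ is convex and decreasing, and Jensen's inequality gives the claim. ∎

## B Proof of Theorem 1

### B.1 An Expression of the Regret

**Lemma 9.** *Let $r^*$ solve (1), and let $w_i^*=e^{(u_i-r^*)/\sigma_i-1}$. For any prices $p$, with $w_i=e^{(u_i-p_i)/\sigma_i}$,*
$$r^*-r(p,u)=\frac{\sum_i\sigma_i\big(w_i\log(w_i/w_i^*)-w_i+w_i^*\big)}{1+\sum_iw_i}.$$
*In particular, $r^*$ is the optimal revenue, and it is attained exactly at $p_i=r^*+\sigma_i$.*

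*Proof.* We have
$$\Big(1+\sum_iw_i\Big)\big(r^*-r(p,u)\big)=r^*+\sum_iw_i(r^*-p_i).$$
Substitute $r^*=\sum_i\sigma_iw_i^*$ in the first term and $r^*-p_i=\sigma_i(\log(w_i/w_i^*)-1)$ in the others. Each resulting summand is nonnegative and vanishes only at $w_i=w_i^*$. ∎

### B.2 Bounds on the Instantaneous Regret

Fix a round. By (1), $r^*$ is nondecreasing in the values. Assumption 1 thus gives $\hat r\le1$ and $\bar\sigma\le1$. Define
$$z_i=\frac{u_i(\theta^*)-\hat u_i}{\sigma_i},\qquad M=\sum_i\alpha_ie^{z_i},\qquad \ell=\log M,\qquad \beta_i=\frac{\alpha_ie^{z_i}}M .$$
Let $w_i$ be the true weights at the posted prices, and let $s_0=1/(1+\sum_iw_i)$ be the probability of a refusal. Then
$$\sigma_iw_i=\hat rM\beta_i,\qquad \sum_i\beta_ie^{-z_i}=e^{-\ell},\qquad \Gamma(\theta^*)=\bar\sigma\ell-\varepsilon .\tag{3}$$

Let $\Delta=r^*(u(\theta^*))-\hat r\le1$ and $y_i=\Delta/\sigma_i$, so that $w_i^*=w_ie^{-y_i}$. Equation (1) reads $\hat r+\Delta=\hat rM\sum_i\beta_ie^{-y_i}$, that is,
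$$M-1=\frac\Delta{\hat r}+M\sum_i\beta_i(1-e^{-y_i}).$$
All terms on the right have the sign of $\Delta$. Hence $\ell$ has the sign of $\Delta$, and
$$\sum_i\beta_i|1-e^{-y_i}|\le\frac{|M-1|}M=|1-e^{-\ell}| .$$
Since $|y_i|\ge|\Delta|/\bar\sigma$, this implies $|\Delta|\le\bar\sigma|\ell|$.

Lemma 9 gives $\mathrm{reg}=s_0\hat rM\sum_i\beta_i(y_i-1+e^{-y_i})$. The quantity $y-1+e^{-y}$ is at most $y(1-e^{-y})$ for all real $y$, and at most $|1-e^{-y}|$ for $y\le0$. Using $|y_i|\le\Lambda|\Delta|/\bar\sigma$, we obtain
$$\mathrm{reg}\le s_0\hat r\,|M-1|\,\frac{\Lambda|\Delta|}{\bar\sigma},\qquad\text{and}\qquad \mathrm{reg}\le s_0\hat r(1-M)\quad\text{if }\ell<0.\tag{4}$$

### B.3 The Gain Pays for the Regret

Suppose that product $i$ is sold. Then $h(\theta^*)\ge\lambda\sigma_iz_i-\lambda\varepsilon$. Since $\psi$ is increasing, $1$-Lipschitz and concave with $\psi(0)=0$,
$$\psi(h(\theta^*))+\lambda\varepsilon\ge\psi(\lambda\sigma_iz_i)\ge\frac{\sigma_i}{\bar\sigma}\,\psi(\lambda\bar\sigma z_i).$$
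This event has probability $s_0w_i$. By (3) and Lemma 8 with $c=\lambda\bar\sigma$,
$$g\ge s_0\Big[kM\,\psi(\lambda\bar\sigma\ell)+\psi\big(\kappa(\varepsilon-\bar\sigma\ell)\big)\Big].\tag{5}$$
Recall that $k\bar\sigma=\hat r$ and $3\lambda=1/6$. We distinguish three cases.

**Case $\ell\ge0$.** The second term in the bracket of (5) is at least $-\kappa\bar\sigma\ell\ge-\lambda\hat r\ell$. Since $\ell\le M-1$,
$$g\ge s_0\lambda\hat r\ell\,\frac{M-1-3\lambda\bar\sigma\ell}{1+3\lambda\bar\sigma\ell}\ge\frac56\,s_0\lambda\hat r(M-1)\,\frac{\ell}{1+3\lambda\bar\sigma\ell}.$$
From $0\le\Delta\le\min(1,\bar\sigma\ell)$ we get $\Delta(1+3\lambda\bar\sigma\ell)\le\frac76\bar\sigma\ell$. With (4), this yields $g\ge\frac57\lambda\,\mathrm{reg}/\Lambda$.

**Case $\ell<0$ and $\kappa=\lambda k$.** Put $y=\lambda\hat r|\ell|$. Since $M|\ell|\le1-M$, we have $My\le(1-M)/18$. By (5),
$$g\ge s_0\Big[-My+\frac y{1+3y}\Big]\ge\frac56\,s_0(1-M)\,\frac y{1+3y}.$$
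By (4) and $|\Delta|\le\bar\sigma|\ell|$, we have $\lambda\,\mathrm{reg}\le s_0(1-M)\min(\Lambda y,1/18)$. Therefore
$$(1+3y)\,\lambda\,\mathrm{reg}\le\tfrac76\,\Lambda s_0(1-M)\,y,$$
and again $g\ge\frac57\lambda\,\mathrm{reg}/\Lambda$.

**Case $\ell<0$ and $\kappa=1/(3\varepsilon)$.** The first term in the bracket of (5) is at least $-1/18$. The second is at least $\psi(1/3)=1/6$. Since $\mathrm{reg}\le s_0$ by (4), we get $g\ge s_0/9\ge\lambda\,\mathrm{reg}$.

In all cases $\mathrm{reg}_t\le36\Lambda g_t$. Lemma 7 completes the proof. ∎

## C Proof of Theorem 2

### C.1 Preliminary Lemmas

Let $\varrho(m)=\max_{p\ge0}pS(p-m)$. The maximum exists because $S$ is upper semicontinuous and decays at least exponentially. If $\varrho(m)>0$, the maximizer is unique, because $\log p+\log S(p-m)$ is strictly concave where it is finite.

**Lemma 10.** *Under Assumption 2, $G$ is convex and $1$-Lipschitz for the supremum norm, and $G(v+c\mathbf 1)=G(v)+c$. Moreover $r^*(u)=\varrho(G(u))$, and a common price attains it.*

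*Proof.* Jensen's inequality applied to (2) gives
$$\langle\pi(v),v'-v\rangle\le G(v')-G(v).$$
So $G$ has a probability vector as a subgradient at every point. This proves the first three claims.

Let $p$ be any price vector and put $\bar p=G(u)-G(u-p)$. The same inequality gives $0\le\langle\pi(u-p),p\rangle\le\bar p$. Hence $r(p,u)\le\bar p\,S(\bar p-G(u))$, with equality when all prices are equal. ∎

**Lemma 11.** *Suppose that $\varrho(m)>0$, with maximizer $p$. Let $q=S(p-m)$ and $k=q/(1-q)$. For $D\in\mathbb R$, let $s=S(p-m-D)$. Then:*

*(a) $\varrho(m+D)-ps\le sD-p(s-q)$.*

*(b) If $q<1$, then $(1-s)kD\le p(s-q)$.*

*(c) If $D>0$, the maximizer at $m+D$ is at least $p$.*

*Proof.* Let $p'\ge0$ and $s'=S(p'-m-D)$. Optimality of $p$ gives $(p'-D)s'\le pq$.

If $D(p'-p)\ge0$, then $Ds'\le Ds$, so $p's'\le pq+Ds$. In particular $ps\le pq+Ds$.

If $D(p'-p)<0$, the points $p-m-D$ and $p'-m$ lie between $p-m$ and $p'-m-D$, and the two pairs have the same sum. Log-concavity of $S$ gives $s'q\le s\,S(p'-m)$. Hence $p's'\le ps\le pq+Ds$.

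This proves (a). The inequality $p's'\le ps$ and the uniqueness of the maximizer prove (c).

For (b), optimality of $p$ gives, for $y$ near $0$,
$$\log\big(1-S(p-m+y)\big)\ge\log\Big(1-\frac{pq}{p+y}\Big),$$
with equality at $y=0$. The left side is concave, and the right side has derivative $k/p$ at $0$. So $k/p$ is a supergradient of the left side at $0$. Taking $y=-D$, we get
$$1-q\ge(1-s)e^{kD/p}\ge(1-s)(1+kD/p),$$
which is (b). ∎

### C.2 The Gain Pays for the Regret

Fix a round. Let $D=G(u(\theta^*))-m=\Gamma(\theta^*)+\varepsilon\le2$. The probability of a sale is $s=S(p-m-D)$, and $\mathrm{reg}=\varrho(m+D)-ps$.

Put $z_i=\langle x_i,\theta^*-\theta_t\rangle+\varepsilon$. Apply (2) with $v=u(\theta^*)-p\mathbf 1$ and $v'=u(\theta_t)-(p+\varepsilon)\mathbf 1$. This gives $\sum_i\pi_i(v)e^{-z_i}\le e^{-D}$. Since $\psi$ is $1$-Lipschitz, Lemma 8 with $c=\lambda$ yields
$$g\ge s\,\psi(\lambda D)+(1-s)\,\psi\big(\kappa(\varepsilon-D)\big).\tag{6}$$
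We show that $g\ge\lambda\,\mathrm{reg}/2$.

Suppose first that $\varrho(m)=0$. Then $p=\kappa=0$, and $S$ vanishes on $(-m,\infty)$. If $D<0$, then $s=\mathrm{reg}=0$ and $g\ge0$. If $D\ge0$, no price above $D$ sells, so $\mathrm{reg}\le sD$, while (6) gives $g\ge\frac34\lambda sD$.

Suppose now that $\varrho(m)>0$. Lemma 11(c) and Assumption 1 give $p\le1$. If $q<1$, define
$$J=sD-(1-s)kD=\frac{D(s-q)}{1-q}\ge0 .$$
Parts (a) and (b) of Lemma 11 give $\mathrm{reg}\le J$. For $D<0$ and any $q$, part (a) reads
$$\mathrm{reg}+s|D|\le p(q-s).\tag{7}$$

**Case $D\ge0$.** If $q=1$, then $s=1$ and $\mathrm{reg}\le D$, while $g\ge\frac34\lambda D$. If $q<1$, then (6) and $\psi(x)\ge x-3x_+^2$ give $g\ge\lambda J-3\lambda^2sD^2$. By Lemma 11(b),
$$sD^2=DJ+(1-s)kD^2\le DJ+pD(s-q)\le3J .$$
Hence $g\ge\lambda J/2\ge\lambda\,\mathrm{reg}/2$.

**Case $D<0$ and $\kappa=\lambda k$.** Here $q<1$. With $y=\lambda k|D|$, inequality (6) gives
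$$g\ge-\lambda s|D|+\frac{(1-s)y}{1+3y}=\lambda\,\frac{J-3ys|D|}{1+3y}.$$
By (7), $y(\mathrm{reg}+s|D|)\le\lambda pqJ\le J/18$. Therefore
$$3ys|D|+\frac{(1+3y)\,\mathrm{reg}}2\le\frac J6+\frac J2\le J,$$
and $g\ge\lambda\,\mathrm{reg}/2$.

**Case $D<0$ and $\kappa=1/(3\varepsilon)$.** By (6), $g\ge-\lambda s|D|+(1-s)/6$. By (7), $\lambda(\mathrm{reg}+s|D|)\le(1-s)/18$. Hence $g\ge\lambda\,\mathrm{reg}$.

In all cases $\mathrm{reg}_t\le36g_t$. Lemma 7 with $\Lambda=1$ completes the proof. ∎

## D Proof of Theorem 3

As Broder and Rusmevichientong (2012) do for one product, we use the van Trees inequality (Gill and Levit, 1995), in the following form. Let $\vartheta$ have density $2\sin^2(\pi\vartheta)$ on $[0,1]$. Let the observations have a smooth likelihood with Fisher information $\mathcal I(\vartheta)$. Then any estimator $\hat f$ of a continuously differentiable function $f(\vartheta)$ satisfies
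$$\mathbb E\big(\hat f-f(\vartheta)\big)^2\ge\frac{(\mathbb Ef'(\vartheta))^2}{4\pi^2+\mathbb E\,\mathcal I(\vartheta)}.$$
Below, $c_1,c_2$ and $C$ are positive absolute constants.

**The instance.** Let $\sigma_1=\sigma/\Lambda$, $\sigma_2=\sigma$ and
$$w=\frac1{2(\sigma_1+\sigma_2)}\ge\frac1{4\sigma}\ge1 .$$
Form $d$ blocks of $n=\lfloor T/d\rfloor$ rounds. The remaining rounds repeat the last block, and we ignore their regret. In block $j$, the two products have values
$$u_i(\theta)=\tfrac12+\sigma_i\big(1+\log w+\theta_j/\Lambda\big),\qquad i=1,2 .$$
Draw the coordinates of $\theta^*$ independently from the prior above. Fix a block and write $\vartheta$ for its coordinate. Earlier blocks are independent of $\vartheta$, so they act as external randomization.

At $\vartheta=0$, equation (1) gives $r^*=1/2$. In general,
$$w_i^*=w\exp\Big(\frac\vartheta\Lambda-\frac{r^*-1/2}{\sigma_i}\Big),\qquad \frac{dr^*}{d\vartheta}=\frac{\sigma_1w_1^*+\sigma_2w_2^*}{\Lambda(1+w_1^*+w_2^*)}\in[0,\sigma_1].$$
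Hence $r^*\in[\frac12,\frac12+\sigma_1]$ and $w/e\le w_i^*\le ew$. It follows that
$$\frac{dr^*}{d\vartheta}\ge\frac{\sigma_1}{e(1+2e)}\ge\frac{\sigma_1}{18}.$$
The optimal prices are at most $\frac12+2\sigma\le1$, so Assumption 1 holds.

**Regret controls the error in the first price.** Let $\xi_i=w_i/w_i^*$ and $\varphi(\xi)=\xi\log\xi-\xi+1$. Let $s_0$ be the probability of a refusal. Lemma 9 reads
$$\mathrm{reg}=s_0\sum_i\sigma_iw_i^*\varphi(\xi_i).$$
Since $\xi\le2+\varphi(\xi)$ for all $\xi>0$,
$$\mathrm{reg}\ge\frac{\sigma_1}{e^2}\cdot\frac{\varphi(\xi_1)+\varphi(\xi_2)}{5+\varphi(\xi_1)+\varphi(\xi_2)}\ge c_1\sigma_1\min\{1,(\log\xi_1)^2\}.$$
Let $f(\vartheta)=r^*+\sigma_1$ be the optimal first price, so that $\log\xi_1=(f(\vartheta)-p_1)/\sigma_1$. Let $\hat f$ be the projection of $p_1$ onto $f([0,1])$, an interval of length at most $\sigma_1$. Then
$$\mathrm{reg}\ge c_1\big(\hat f-f(\vartheta)\big)^2/\sigma_1 .\tag{8}$$

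**Regret controls the information.** At any prices, the odds of a sale are proportional to $e^{\vartheta/\Lambda}$, and the product chosen in a sale does not depend on $\vartheta$. One round therefore has Fisher information $s_0(1-s_0)/\Lambda^2$.

If $\xi_2\ge1/2$, then $s_0\le2e/w\le8e\sigma$. Otherwise $\mathrm{reg}\ge s_0\,\varphi(1/2)/(4e)$. In both cases $s_0\le C(\sigma+\mathrm{reg})$.

**Conclusion.** Let $R$ be the regret of the block, averaged over the prior. The expected information before its $t$-th round is at most $C(\sigma(t-1)+R)/\Lambda^2$. By (8) and the van Trees inequality,
$$\mathbb E\,\mathrm{reg}_t\ge\frac{c_2\,\Lambda\sigma}{\Lambda^2+R+\sigma(t-1)} .$$
Summing over $t\le n$, and using $\log(1+R/\Lambda^2)\le R/\Lambda^2$,
$$R\ge c_2\Lambda\log\Big(1+\frac{\sigma n}{\Lambda^2+R}\Big)\ge c_2\Lambda\log\Big(1+\frac{\sigma n}{\Lambda^2}\Big)-c_2R .$$
Solve for $R$, sum over the $d$ blocks, and use $n\ge T/(2d)$. ∎

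## E Proof of Theorem 4

Let $N=\lceil T^{1/4}\rceil$, so that $4\le N\le\frac54T^{1/4}$. Let $\delta=\sin^2(\pi/N)\in[4/N^2,1/2]$. Take for $\Theta$ the disc of radius $1/2$ centered at the origin, and let $e_1,\dots,e_N$ be equally spaced unit vectors.

Form $N$ blocks of $n=\lfloor T/N\rfloor$ rounds, and ignore the remaining rounds. In block $j$, the values are
$$u_1=1-\delta,\qquad u_2(\theta)=\tfrac12+\langle e_j,\theta\rangle .$$
The buyers are noiseless, and both assumptions hold.

Under $\theta^*=0$, the highest value is $1-\delta$ in every block. Under $\theta^*=e_j/2$, it is $1$ in block $j$ and $1-\delta$ in the other blocks, because $\frac12+\frac12\cos(2\pi/N)=1-\delta$.

Say that a block is *tested* if a price above $1-\delta$ is posted in it. An aggregated strategy receives the same observations under $0$ and under $e_j/2$ until it tests block $j$. The probability of testing block $j$ is therefore the same under both parameters.

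If this probability is at least $1/2$ for every $j$, take $\theta^*=0$. Each tested block costs at least $1/2$, so $R_T\ge N/4$.

Otherwise, some block $j$ is left untested with probability above $1/2$. Take $\theta^*=e_j/2$. Each round of the untested block costs at least $\delta$, so
$$R_T\ge\frac{n\delta}2\ge\frac T{N^3}\ge\frac{T^{1/4}}2 .\qquad∎$$

## F Proof of Theorem 5

Let $Z_i=U_i+\tau N_i$, where $U_i$ is uniform on $[0,1]$ and $N_i$ is an independent standard Gaussian. For $\tau>0$, the density of $Z_i$ is positive and log-concave. Write $r(p,\theta)$ for the expected revenue.

**The optimal prices at $\theta=0$ are unequal.** First take $\tau=0$. A common price $4+y$ with $y\in[0,1]$ earns
$$(4+y)(1-y^2)\le4+y-4y^2\le4+\tfrac1{16},$$
and other common prices earn at most $4$. The prices $(4,\,4+\frac13)$ always lead to a sale, and the second product is chosen with probability $2/9$. They earn $4+\frac2{27}$, which is larger than $4+\frac1{16}$.

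As $\tau\to0$, the revenue of this pair converges to its value at $\tau=0$. The revenue of a common price converges uniformly in that price, because the limiting distribution function is continuous and the tails are Gaussian. We can thus fix $\tau\in(0,1]$ such that no common price is optimal.

The payment never exceeds the positive part of the largest valuation. By dominated convergence, $r(\cdot,0)$ extends continuously to $[0,\infty]^2$, so it attains its maximum $r^\circ$ at some $p^\circ$. By symmetry we may assume that $p_1^\circ<p_2^\circ$. The noise is exchangeable and has a positive density, so the first product then sells more often than the second. Let $\gamma>0$ be the difference between the two probabilities.

**No prices are good for two nearby parameters.** Let $\delta>0$ be small. Under $\theta=\delta$, the prices $p^\circ+(\delta,-\delta)$ give the same choice probabilities as $p^\circ$ does under $\theta=0$. They earn $r^\circ+\gamma\delta$. By symmetry, the optimal revenue under $\theta=-\delta$ is also at least $r^\circ+\gamma\delta$.

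Differentiating the Gaussian density twice, and bounding the payment as above, gives $|\partial_\theta^2r(p,\theta)|\le C_\tau$ uniformly in $p$ and in $|\theta|\le1/2$. Hence
$$r(p,\delta)+r(p,-\delta)\le2r^\circ+C_\tau\delta^2\qquad\text{for all }p.$$
For small $\delta$, the instantaneous regrets of any $p$ under $\delta$ and under $-\delta$ therefore sum to at least $\gamma\delta$.

**The two parameters cannot be distinguished.** Take $\delta=\tau/(4\sqrt T)$ with $T$ large. By the data-processing inequality, the Kullback–Leibler divergence between the two laws of all $T$ pairs of valuations is at most $4T\delta^2/\tau^2=1/4$. By Pinsker's inequality, their total variation distance is below $1/2$.

Instantaneous regrets are nonnegative. Integrating their sum against the minimum of the two laws gives
$$R_T(\delta)+R_T(-\delta)\ge\frac{\gamma\delta T}2=\frac{\gamma\tau}8\sqrt T .\qquad∎$$
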